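# Subgraphs of Prescribed Size: Pattern Counts beyond the Degree Sequence Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apollonio and Sebő showed how to find in polynomial time a $k$-edge subgraph of a given graph with the fewest paths of length two. We ask what else may be counted in place of these paths. We prove that for every fixed finite rational linear combination of subgraph counts, with coefficients of any sign, the problem is NP-hard (under Turing reductions) unless the combination is a function of the degree sequence. This yields two dichotomies, assuming P ≠ NP, for a fixed graph $H$ without isolated vertices. The number of copies of $H$ can be minimized in polynomial time exactly when $H$ is a star. The number of homomorphisms from $H$ can be minimized in polynomial time exactly when $H$ is a star forest. We do not classify all functions of the degree sequence.

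## 1 Introduction

Let $G=(V,E)$ be a simple graph and $k\le |E|$ an integer. For a fixed graph parameter $p$, let Min$(p)$ be the problem of finding a spanning subgraph $F$ of $G$ with exactly $k$ edges that minimizes $p(F)$.

Our starting point is the maxfix cover problem in line graphs: delete a given number of edges so as to destroy as many paths of length two as possible. Apollonio and Sebő [2] solved it by observing that the number of remaining paths is $\sum_v\binom{d_F(v)}2$. They proved that any sum of convex functions of the degrees can be minimized in polynomial time over the $k$-edge subgraphs [2, 3]. Is this passage through the degrees necessary? One could equally count triangles, longer walks or induced subgraphs, or reward some patterns and penalize others. We show that whenever such an objective sees more than the degrees, the problem is NP-hard.

Let us fix the terminology. We write $\mathrm{hom}(H,F)$, $\mathrm{sub}(H,F)$ and $\mathrm{ind}(H,F)$ for the numbers of homomorphisms, copies and induced copies of $H$ in $F$. The three families of functions have the same linear span, whose members are the *graph motif parameters* [7, 17]. Such a parameter has a unique finite expansion
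$$p=\sum_H c_H\,\mathrm{hom}(H,\cdot).$$
We take the $c_H$ rational, and call the graphs with $c_H\neq0$ the *patterns* of $p$. They may be disconnected and may have isolated vertices. A *star* is a graph $K_{1,s}$ with $s\ge0$, and a *star forest* is a disjoint union of stars. Since $\mathrm{hom}(K_{1,s},F)=\sum_v d_F(v)^s$, a parameter whose patterns are all star forests is a function of the degree sequence.

The main result (Theorem 1) says that *Min$(p)$ is NP-hard as soon as one pattern of $p$ is not a star forest*. Throughout, NP-hardness refers to polynomial Turing reductions.

Two lines of earlier work are close to this question. The first treats functions of the degrees. Murota [19] placed minsquare factors in the framework of jump systems, and Deza and Onn [8] studied general separable objectives. Maximizing the sum of squares is NP-hard [2]; see Meunier and Onn [18] for a detailed proof.

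The second asks how many edges must be deleted to destroy *all* copies of $H$. For $H$ with an edge, this is polynomial if $H$ is a star forest and NP-hard otherwise, by Alon, Shapira and Sudakov [1], Gishboliner, Levanzov and Shapira [12], and Gishboliner and Honest [11]. The induced version is NP-hard whenever $H$ has at least two edges [4]. These theorems settle Min$(p)$ for many single counts, by testing whether the optimum is zero. That test gives nothing for homomorphisms from a bipartite graph, or for maximization, and it does not extend to general signed combinations. It can also be easy when Min$(p)$ is hard, as we shall see.

A general proof has two obstacles. First, the size is the only constraint, so we cannot forbid the deletion of an edge, and with arbitrary signs it is not clear which edges an optimal solution deletes. We construct a graph in which edges of our choice are strictly the most profitable to delete. Second, patterns may cancel. For example, the sum over all triangles $abc$ of $(d_a-d_b)^2(d_b-d_c)^2(d_c-d_a)^2$ is a motif parameter, and it ignores every triangle with two equal degrees. We show that the interaction between two adjacent edges never cancels completely. Either it can be switched on and off, or it is concave or convex as in the maxsquare and minsquare problems. Each of these three cases has its own reduction.

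Section 2.1 develops the tools and Section 2.2 proves the theorem. Section 3 derives the dichotomies and discusses the limits of the result.

## 2 Main Results

Fix $p$ with a pattern that is not a star forest. Patterns of maximum degree at most one contribute a constant once $G$ and $k$ are given, so we discard them. Let $h$ be the largest order of a pattern, and $g$ the largest order of a pattern that is not a star forest. Thus $3\le g\le h$.

### 2.1 The Key Facts

**Pieces.** Let $R$ be a set of *roots*. A *piece* is a connected graph $C$ with at most $h$ vertices, together with a set of edges from $V(C)$ to $R$, possibly empty. It is *attached* to the roots that these edges meet. Its order is $|C|:=|V(C)|$. We introduce a variable $x_C$ for each isomorphism type of piece, and give the monomial $\prod x_{C_i}$ the order $\sum|C_i|$.

A *host* is a graph containing $R$ whose other vertices have nonnegative weights. The value $x_C(T)$ in a host $T$ is the total weight of the maps $V(C)\to V(T)\setminus R$ that preserve all edges, including those to $R$. The weight of a map is the product of the weights of the images. A piece is itself a host, with unit weights.

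(1) *The matrix $(x_C(C'))$ indexed by pieces is nonsingular. A nonzero polynomial whose monomials have order at most $h$ is nonzero in some host with at most $h$ non-root vertices.*

This is the linear independence of homomorphism counts [17, Chapter 5]. Factoring each map through its image writes the matrix as a product of two triangular matrices with nonzero diagonals. The same argument, applied to disjoint unions of pieces of total order at most $h$, gives the second statement.

For a graph $J$ on $R$ define
$$\gamma^\ell_J:=\sum_{|V(H)|=\ell}c_H\sum_{\varphi}\ \prod_C x_C .$$
Here $\varphi$ runs over the embeddings of $J$ as an induced subgraph of $H$, and $C$ over the components of $H-\varphi(R)$, regarded as pieces. A monomial determines $H$, so no cancellation occurs in this sum. When $J$ is an edge $uv$ we write $m:=\gamma_J^h$. This polynomial will measure the gain from deleting the edge.

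**Two adjacent edges.** Let $R=\{u,v,v'\}$, and let $\sigma$ exchange $v$ and $v'$. Let $\alpha^\ell$ and $\tau^\ell$ be $\gamma_J^\ell$ for the path $vuv'$ and for the triangle, respectively, *after identifying $x_{\sigma C}$ with $x_C$ for all $C$*. This identification can cause cancellation.

Call a piece *two-sided* if it is attached to both $v$ and $v'$. Let $\alpha_0^\ell$ be $\alpha^\ell$ with the two-sided variables set to zero. We regard it as a polynomial in the variables for the roots $u,v$. We say that $p$ is *linked* if $\tau^g\ne0$ or $\alpha^g\ne\alpha_0^g$.

(2) *If $p$ is not linked, then $\alpha^h=\alpha^h_0\neq0$, and some pattern of order $g$ has an induced path on four vertices.*

*Proof.* Star forests have no triangles and give no two-sided pieces. Hence $\tau^h=0$ and $\alpha^h=\alpha_0^h$, whether or not $g=h$. For the first claim it suffices to find a monomial of $\alpha^h$ or $\tau^h$ that arises from only one pattern.

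Among all patterns $H$ of order $h$ and all connected triples of their vertices, choose one whose removal leaves an attached piece $C$ of the largest possible order. Name the triple $u,v,v'$, with $u$ adjacent to the other two. If there is no attached piece, the monomial clearly determines $H$. Otherwise every triple giving the same monomial is also extremal, so the following analysis applies to all of them.

Suppose $C$ is attached to $v'$. If another piece had a vertex $d$ adjacent to $u$ or $v$, then removing $\{d,u,v\}$ would leave an attached piece containing $C$ and $v'$. So all other attached pieces are attached to $v'$ only. The same holds with $v$ and $v'$ exchanged. Consequently, either $C$ is two-sided and is the only attached piece, or all attached pieces lie on the same side.

Suppose now that $C$ is attached to $u$ only. By maximality, the component of $H$ containing $u$ has no connected triple avoiding $C$ and $u$. So no piece is two-sided, at most one is attached to $v$, and at most one to $v'$.

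In every case the pieces, each known up to $\sigma$, can be assembled in only one way up to $\sigma$. Together with the presence or absence of the edge $vv'$, they determine $H$. This proves the first claim.

For the second, let $K$ be a non-star component of a pattern $H$ of order $g$, and suppose that $K$ has no induced four-vertex path. Every graph without such a path and with at least two vertices has *twins*, that is, two vertices with the same neighbours apart from each other [6]. In fact $K$ has twins $v,v'$ of degree at least two. This is clear if $K$ has no leaf. Otherwise the neighbour $w$ of a leaf is adjacent to all other vertices of $K$, and we take twins in a nontrivial component of $K-w$.

Let $u$ be a common neighbour of $v$ and $v'$. All pieces of $H-\{u,v,v'\}$ are fixed by $\sigma$, so their monomial arises from $H$ alone. If $vv'$ is an edge, the monomial occurs in $\tau^g$. If not, it occurs in $\alpha^g$ and has a two-sided factor. Thus $p$ is linked, a contradiction. □

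**A most profitable edge.** A *base* $\theta=(w,W)$ consists of nonnegative weights $w$ on a finite set $\Omega$ and a symmetric matrix $W\in[0,1]^{\Omega\times\Omega}$. A *row* is a vector in $[0,1]^\Omega$, for instance a row $W_b$ of $W$. Given a row $f_s$ for each root $s$, put
$$x_C:=\sum_{\varphi:V(C)\to\Omega}\ \prod_{i\in V(C)} w_{\varphi(i)}\prod_{ij\in E(C)}W_{\varphi(i)\varphi(j)}\prod_{i\text{ adjacent to }s\in R}f_s(\varphi(i)).$$
We write $m(y,z)$ for the value of $m$ when $u,v$ have the rows $y,z$. It is symmetric in $y$ and $z$. A graph is a base with unit weights, and each of its vertices has a row.

(3) *There are a graph $B$ and rows $y,z,o$ with dyadic rational entries such that $m(y,z)$ is strictly greater than*

- *$m(z,z)$;*
- *$m(f,f')$, where $f\in\{y,z,o\}$ and $f'$ is $o$ or the row of a vertex;*
- *$m(f,f')$, where $f,f'$ are the rows of two distinct vertices.*

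*If $p$ is not linked, we may also require $\alpha_0^h(y,z)\ne0$ and $\alpha^h_0(z,y)\ne0$.*

*Proof.* We first work with bases having $|\Omega|\ge h+2$, $w>0$ and $0<W<1$. Put $M:=\max_{b,c}m(W_b,W_c)$. We claim that, for some base, the gradient $\nabla_1m$ in the first row is nonzero at a pair $(W_b,W_c)$ attaining $M$.

Some pattern of order $h$ has two adjacent edges. So by (1), $m$ depends on the rows, and $\nabla_1m$ is not identically zero. For $b\ne c$, the vector $\nabla_1m(W_b,W_c)$ is a nonzero polynomial in $\theta$, because setting $w_b=w_c=0$ makes the two rows free parameters. If $m(y,y)$ depends on $y$, the same is true for $b=c$, and a generic base proves the claim.

Suppose instead that $m(y,y)=m(0,0)$ identically. It suffices to find a base with $M>m(0,0)$, since a generic base near it attains $M$ only at pairs $b\ne c$. (We may enlarge $\Omega$ by elements of small weight.) By the product rule,
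$$m(y,z)-m(0,0)=\sum_K q_K(\theta)\,m_K(y,z).$$
Here $K$ runs over connected graphs of order at least three, $m_K$ is the polynomial $m$ of the parameter $\mathrm{hom}(K,\cdot)$, and $q_K$ does not depend on the rows. Let $s$ be the least order of a graph $K$ with $q_K\not\equiv0$. Choose a base $\theta_0$ for which
$$Q:=\sum_{|K|=s}q_K(\theta_0)\,\mathrm{hom}(K,\cdot)$$
has a nonzero coefficient, and define $m_Q$ by linearity.

Take the disjoint union of $\theta_0$ and any base $\theta$, with the weights of $\theta$ multiplied by $\varepsilon$. For rows supported on $\theta$ we get
$$m(y,z)-m(0,0)=\varepsilon^{s-2}\big(m_Q(y,z)+O(\varepsilon)\big).$$
In particular $m_Q(y,y)=0$ identically. The derivative of $Q(w,W)$ in a symmetric direction $U$ is $\frac12\sum_{b,c}w_bw_cU_{bc}\,m_Q(W_b,W_c)$. It vanishes along the constant matrices, so $Q(w,\mathbf 1)=Q(w,\mathbf 0)=0$. If $m_Q(W_b,W_c)\le0$ held for all bases, then $Q$ would be nonincreasing in $W$, hence identically zero, contrary to (1). So $m_Q(W_b,W_c)>0$ for some $\theta,b,c$, and a small $\varepsilon$ gives the required base. The claim follows.

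Moving $W_b$ along the gradient gives a row $y$ with $\max_c m(y,W_c)>M$. This is an open condition on $(\theta,y)$. As above, we may therefore assume that the gradient in the second row is nonzero at $(y,W_c)$ for every $c$. Choose $c$ maximizing $m(y,W_c)$, and a row $z$ close to $W_c$ with $m(y,z)>m(y,W_c)$. If $z$ is close enough, $m(z,z)$ and all $m(z,W_b)$ are smaller than $m(y,W_c)$.

Let $o$ be any row of $W$. All the required inequalities now hold for the rows of $W$, and they are strict. By (1) and (2), a small perturbation makes $y,z,o$ dyadic and gives the two conditions on $\alpha_0^h$.

Finally, normalize $\sum w_b=1$ and sample a graph $B$ on $N$ vertices. Each vertex receives a type in $\Omega$ with distribution $w$, and edges are drawn independently with probabilities $W$. Transfer $y,z,o$ to $B$ through the types. By Azuma's inequality and a union bound, with probability tending to one, the numbers $x_C/N^{|C|}$ for all the $O(N^2)$ pairs of rows in question are within $o(1)$ of their values in $\theta$. The polynomials $m$ and $\alpha_0^h$ are homogeneous in the order, so the conditions hold in some $B$. □

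We fix $B,y,z,o$. They depend only on $p$.

**Templates.** A *template* $T$ is a graph whose vertices are *thin* or *thick*. Each thick vertex $c$ has a positive weight $w_c$. The thin vertices induce a graph $S$, some of whose edges are declared *active*. Any set of thin vertices, together with all thick vertices, forms a host.

The *blow-up* $G$ of $T$ replaces each thick vertex $c$ by $Lw_c+O^*(1)$ pairwise nonadjacent twins. Here $O^*$ hides factors that are polynomial in the size of the instance being reduced and independent of $L$. The sizes and weights of our templates are $O^*(1)$, and $L$ is always a sufficiently large polynomial.

For a subgraph $J$ of $S$, not necessarily induced, consider the homomorphisms from patterns to $G$ whose image meets $S$ in exactly the vertices and edges of $J$. Let $\rho(J)$ be their number, each counted with its coefficient $c_H$. The following is immediate from the definitions.

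(4) *For every set $X$ of active edges, $p(G-X)=\sum_{J\subseteq S-X}\rho(J)$. If $J$ has $i$ vertices, the patterns of order $\ell$ contribute $\gamma_J^\ell L^{\ell-i}+O^*(L^{\ell-i-1})$ to $\rho(J)$.*

For an edge $e$ of $T$, let $m_e$ be the value of $m$ in the host of thick vertices, with two roots having the same thick neighbours as the ends of $e$. Call $T$ *good* if $m_e-m_f$ is at least a positive constant whenever $e$ is active and $f$ is not.

(5) *Let $T$ be good, and let $|E(G)|-k$ be at most the number of active edges. Then every optimal solution deletes only active edges.*

*Proof.* Let $X\subseteq E(G)$ have size $O^*(1)$, and let $f\notin X$ be an edge. Deleting $f$ from $G-X$ decreases $p$ by $m_fL^{h-2}+O^*(L^{h-3})$. Indeed, the main term counts the homomorphisms that send just two adjacent vertices to the ends of $f$. The error accounts for smaller patterns, and for maps that send a third vertex into $V(S)$ or to an end of an edge of $X\cup\{f\}$. So exchanging a deleted inactive edge for an undeleted active one improves the solution. □

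To make a template good we add a large copy of $B$. Let $T_0$ be a template in which each vertex $s$ has a row $f_s\in\{y,z,o\}$. Call it *admissible* if each active edge has the rows $y,z$, and each other edge has an end with row $o$ or two ends with row $z$.

Let $q$ be a power of two that is a common denominator of the rows. Let $\Xi$ be a multiset of vectors in $\{0,1/q,\dots,1-1/q\}^{V(T_0)}$ in which any $2h$ coordinates are independent and uniform. The standard construction, by polynomials of degree less than $2h$ over a field of characteristic two, gives $\Xi$ of polynomial size.

*Adding the bulk with weight $\lambda$* means adding thick vertices $(b,\xi)\in V(B)\times\Xi$, each of weight $\lambda/|\Xi|$. We join $(b,\xi)$ to $(b',\xi')$ if $bb'\in E(B)$, and to $s\in V(T_0)$ if $\xi_s<f_s(b)$.

(6) *Let $T$ arise in this way from an admissible $T_0$ whose thick vertices have total weight $w_0$.*

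*(a) For a set $R$ of at most $h$ thin vertices, the values $x_C$ are polynomials in $\lambda$. They depend only on the isomorphism type of the part of $T_0$ formed by $R$ and the thick vertices, with its weights and rows. The same holds for $\rho(J)$ with $V(J)=R$, if the classes have exactly $Lw_c$ vertices.*

*(b) At $\lambda=0$, $x_C$ has its value in $T_0$. Its coefficient of $\lambda^{|C|}$ is its value in $B$ at the rows of $R$.*

*(c) There is a constant $\lambda_0$ such that $T$ is good whenever $\lambda\ge\lambda_0(1+w_0)$.*

*Proof.* Adjacency inside the bulk ignores $\xi$. So in each count we may sum over $\xi$ separately for every vertex that is mapped to the bulk. A vertex mapped to $b$ that must be adjacent to distinct vertices $s_1,\dots,s_j$ of $T_0$ contributes the factor $\lambda\prod_i f_{s_i}(b)$. This proves (a) and (b).

In the same way, $m_e=\lambda^{h-2}\big(m(f,f')+O(w_0/\lambda)\big)$. Here $f,f'$ are the rows of the ends of $e$, where $(b,\xi)$ has the row of $b$. Now (3) gives (c). □

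We reduce from the clique problem and from the balanced complete bipartite subgraph problem [10], in the following form.

(7) *It is NP-complete to decide, given $s$, whether a regular graph contains $K_s$, and whether a regular bipartite graph contains $K_{s,s}$.*

*Proof.* Let $\Gamma$ have maximum degree $\Delta$, and let $s\ge3$. Let $\Lambda$ be the incidence graph of a projective plane of order at least $\Delta$. Take a copy of $\Gamma$ for each vertex of $\Lambda$. Join the copies of each vertex $x$ along $\Delta-d_\Gamma(x)$ disjoint perfect matchings of $\Lambda$. The result is a regular subgraph of the Cartesian product of $\Gamma$ and $\Lambda$, and it is bipartite if $\Gamma$ is. As $\Lambda$ has girth six, every triangle and every $K_{2,3}$ lies in one copy of $\Gamma$. □

### 2.2 Proving Hardness

**Theorem 1.** *Let $p$ be a fixed graph motif parameter with rational coefficients. If some pattern of $p$ is not a star forest, then Min$(p)$ is NP-hard. In particular, this is so whenever $p$ is not a function of the degree sequence.*

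*Proof.* In each of the three cases the template is good, so by (5) a solution amounts to choosing which active edges to keep.

**Case 1: $p$ is linked.** The active edges will form a star, with a gadget for each edge of an input graph. This layout is classical in edge deletion problems; see [5] and [12, Section 1.4].

Choose $\epsilon\in\{0,1\}$ such that $\Phi:=\alpha^g+\epsilon\tau^g-\alpha^g_0$ is a nonzero polynomial. Consider the hosts $D$ over $\{u,v,v'\}$ that are disjoint unions of pairs of pieces $C,\sigma C$, with unit weights. Their vectors $x(D)$ are closed under addition. By (1) they span the space defined by $x_C=x_{\sigma C}$, so no nonzero polynomial on that space vanishes on all of them.

Obtain $x^{(n)}(D)$ from $x(D)$ by multiplying $x_C$ by $n(n-1)$, $n-1$ or $1$, according as $C$ is attached to none, one or both of $v,v'$. Fix $D$ with $\Phi(x^{(2)}(D))\ne0$. Then $\Phi(x^{(n)}(D))$ is a nonzero polynomial in $n$, so it is nonzero for all large $n$.

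Let $\Gamma$ be a regular graph on $\{1,\dots,n\}$, with $n$ large. The template $T_0$ has a thin vertex $u$ with row $y$, thin vertices $v_1,\dots,v_n$ with row $z$, and active edges $uv_i$. For each pair $i<j$, add two copies of the non-root part of $D$, thick and with row $o$. Attach both to $u$ as in $D$, and let $v_i$ play the role of $v$ in the first copy.

- If $ij\in E(\Gamma)$, let $v_j$ play the role of $v'$ in the first copy. If also $\epsilon=1$, add the edge $v_iv_j$.
- If $ij\notin E(\Gamma)$, let $v_j$ play the role of $v'$ in the second copy.

This template is admissible. Add the bulk with an integer weight $\lambda$, and use classes of size exactly $Lw_c$, where $|\Xi|$ divides $L$.

By the symmetry of $D$, the thick part of $T_0$ looks the same from every pair $(u,v_i)$. From a triple $(u,v_i,v_j)$ it has one of two forms, according to whether $ij\in E(\Gamma)$. Both forms are symmetric in $i,j$ and depend only on $n$.

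Keep the edges $uv_i$ with $i\in K$, where $|K|=s$. All the $v_i$ have the same degree in $G$, so the star forests contribute a constant to $p$. Apply (4) and (6a) to the other patterns.

- The subgraphs $J$ without active edges contribute a constant.
- So do those with at most three vertices and one active edge, because $\Gamma$ is regular.
- Those with at least four vertices contribute $O^*(L^{g-4})$.

The remaining subgraphs have two active edges and three vertices. Writing $e_\Gamma(K)$ for the number of edges of $\Gamma$ inside $K$, we obtain
$$p(G-X)=\text{const}+\delta L^{g-3}e_\Gamma(K)+O^*(L^{g-4}).$$

Here $\delta$ is a polynomial in $\lambda$ of degree at most $g-3$, and it depends on $\Gamma$ only through $n$. By (6b), its value at $\lambda=0$ is $\Phi(x^{(n)}(D))\neq0$. (Star forests contribute nothing to $\Phi$.) So among $h$ consecutive integers beyond the bound in (6c) we find a value of $\lambda$ with $\delta\ne0$. The denominator of $\delta$ is bounded by a constant.

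Compute $\delta$. If $\delta<0$, an optimal solution tells whether $\Gamma$ contains $K_s$. If $\delta>0$, apply the construction to the complement of $\Gamma$, which is also regular. By (7), the problem is NP-hard.

From now on $p$ is not linked. Put $\alpha:=\alpha_0^h(y,z)$ and $\beta:=\alpha_0^h(z,y)$; both are nonzero by (3). We will build a template $T$ of constant size and then replace its thin vertices by many copies. A *copy of type $s$* has the same thick neighbours as $s$, and we join copies only if their types are adjacent in $T$. This preserves goodness. Moreover, $\rho(J)$ depends only on the isomorphism type of $J$ as a graph with typed vertices.

Let $uv$ be an edge between thin vertices of $T$. The host seen from $u$ and two copies of $v$ is $\sigma$-symmetric. So by (2), the polynomial $\gamma^h_J$ of the path joining these copies through $u$ takes the value of $\alpha_0^h$ at the roots $u,v$.

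**Case 2: $p$ is not linked and $\alpha<0$.** We adapt the maxsquare construction of [2], with the larger padding used in [18].

Let $T_0$ be one active edge $uv$ with rows $y,z$, and add the bulk with a large constant weight $\lambda$. Given a graph $\Gamma$ on $n$ vertices, form $S$ by subdividing every edge once. The original vertices have type $u$ and the new ones type $v$. Add leaves of type $v$ until all vertices of type $u$ have the same degree $d>1+n^2|\beta/\alpha|$.

All edges of $S$ are active, and we keep a set $F$ of $sd$ of them. By (4),
$$p(G-X)=\text{const}+(\lambda L)^{h-3}\Big(\alpha\sum_{\text{type }u}\binom{d_F(\cdot)}2+\beta\sum_{\text{type }v}\binom{d_F(\cdot)}2\Big)+O^*(L^{h-4}).$$
The first sum is $s\binom d2$ if $F$ consists of all edges at a set $K$ of $s$ original vertices. Otherwise it is smaller by at least $d-1$. The second sum is less than $n^2$. So an optimal $F$ has the former shape, and then the second sum is $e_\Gamma(K)$. Using $\Gamma$ or its complement, according to the sign of $\beta$, we solve the clique problem.

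**Case 3: $p$ is not linked and $\alpha>0$.** We use two stars of active edges. Convexity will control how many edges are kept in each star, and the paths between the stars will decide which ones.

Let $r$ be the largest number of vertices of an induced path in a pattern of order $g$. By (2), $r\ge4$. Let $P=u\,v\cdots v'u'$ be a path on $r$ roots, and now let $\sigma$ be its reversal. Put
$$\pi:=\gamma_P^g\not\equiv0,\qquad \mu:=m_{uv}-m_{u'v'},$$
where $m_{uv}$ and $m_{u'v'}$ denote $m$ in the variables of the respective pairs of roots.

*Step 1: some variable $x^*$, whose piece is attached to $u$ or $v$, occurs in $m_{uv}$ but not in $\pi$.*

If $g<h$, the patterns of order $h$ are star forests, and we take for the piece a single vertex adjacent only to $u$. It occurs in $m_{uv}$. It does not occur in $\pi$, since it would extend the induced path.

If $g=h$, take a largest attached piece $C$ occurring in $m_{uv}$. If $C$ occurred in $\pi$, then deleting $u'$ and $v'$ from the corresponding pattern would leave an attached piece containing $C$, $u$ and $v$. This contradicts the choice of $C$.

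*Step 2: there is a good template $T$ with thin part $P$, active edges $uv,u'v'$ and algebraic weights, in which*

- *$\mu=0$ and $\pi\neq0$;*
- *the values $\alpha_1,\alpha_2$ of $\alpha_0^h$ at $(u,v)$ and $(u',v')$ are positive;*
- *$\mu_c:=\partial\mu/\partial w_c\neq0$ for some thick vertex $c$.*

We use the Jacobian argument of Erdős, Lovász and Spencer [9]. For each piece $C$, attach to $P$ a thick copy of $C$ with all weights $t_C$, and a separate thick copy of $\sigma C$ with weights $1$. Give $u,u'$ the row $y$, give $v,v'$ the row $z$, and give all other vertices the row $o$. Add the bulk with weight $\lambda$.

At $t=\mathbf 1$ and $\lambda=0$, the Jacobian of the map $t\mapsto(x_C)_C$ is $(|C|\,x_C(C'))$, which is nonsingular by (1). Its determinant at $t=\mathbf 1$ is a polynomial in $\lambda$, so it is nonzero for all large $\lambda$. Fix $\lambda$ so large that, in addition, $T$ is good and $\alpha_1,\alpha_2>0$; this is possible by (6) and $\alpha>0$.

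A small neighbourhood of $t=\mathbf 1$ retains these properties and is mapped diffeomorphically onto an open set $U$. By (6a), the image of $\mathbf 1$ is $\sigma$-symmetric. At every symmetric point of $U$ we have $\mu=0$. On these points the variables of $m_{uv}$ range over an open set, so at one of them $\partial\mu/\partial x^*=\partial m_{uv}/\partial x^*\neq0$.

Near that point, the equation $\mu=0$ determines $x^*$ as a function of the other variables, which are free. Since $\pi$ does not involve $x^*$, there is a point of $U$ with $\mu=0$, $\pi\ne0$ and $\nabla\mu\ne0$. Take its preimage $t$. The conditions on $t$ are semialgebraic over $\mathbb Q$, so $t$ can be chosen algebraic. This completes Step 2, and $T$ is now fixed.

*Step 3: the construction.* Let $\Gamma$ be a $d$-regular bipartite graph with $n$ vertices on each side. The graph $S$ consists of $u$, $u'$, copies $v_1,\dots,v_n$ of $v$, and copies $v'_1,\dots,v'_n$ of $v'$, joined as follows. The edges $uv_i$ and $u'v'_j$ are active. For each edge $ij$ of $\Gamma$, join $v_i$ to $v'_j$ by a new copy of the subpath $v\cdots v'$ of $P$.

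If $r=4$, we make one addition. For every pair $v_i,v_l$, add vertices of type $v'$ adjacent in $S$ to just these two, until the pair has exactly $d$ common neighbours of type $v'$. Do the same on the other side. Since $\Gamma$ is regular, each $v_i$ and each $v'_j$ receives the same number of new neighbours.

In the blow-up, each thick vertex of weight $w$ becomes $\lfloor Lw\rfloor$ twins, and the class of $c$ gets $b$ further twins. Here $b=O^*(1)$ is an integer, possibly negative, to be chosen. We keep $2s$ active edges: those at $u$ with indices in $K$, and those at $u'$ with indices in $K'$. Put $a:=|K|$.

*Step 4: controlling $a$.* The subgraphs in (4) with at most three vertices give
$$p(G-X)=\text{const}+L^{h-3}\Big(\alpha_1\binom a2+\alpha_2\binom{2s-a}2+(\kappa+b\mu_c)\,a\Big)+O^*(L^{h-4}),$$
where $\kappa=O^*(1)$ does not depend on $b$ or $X$. Indeed, the term of order $L^{h-2}$ is constant because $\mu=0$. The extra twins change $\rho(uv)-\rho(u'v')$ by $b\mu_cL^{h-3}+O^*(L^{h-4})$. Rounding, the lower terms of $\rho$ on single edges, and the three-vertex subgraphs with one active edge all go into $\kappa$.

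The bracket is a quadratic in $a$ with a positive constant leading coefficient. Its minimizer is an affine function of $b$ with a nonzero constant slope. Hence there is a constant $A$, depending only on $p$, such that for some $b=O^*(1)$ every optimal solution has $|a-s|\le A$. We try all $b$ in this range and retain a run with $|a-s|\le A$.

*Step 5: the objective for fixed $a$.* We claim that, for each typed graph on at most $r$ vertices other than $P$, its number of copies in $S-X$ is a function of $a$.

Consider connected subgraphs first. Those avoiding $u$ and $u'$ do not depend on $X$. Those containing both are copies of $P$, since $u$ and $u'$ are at distance at least $r-1$. By symmetry, it remains to consider those containing $u$ but not $u'$.

If $r\ge5$, a path $u\,v_i\cdots v'_j\cdots v_l$ has $2r-4>r$ vertices. So the subgraph is a tree in which every vertex of type $v$ is joined to $u$, and the count depends only on $a$ and $d$. If $r=4$, the trees are counted by $a$ and the degrees. The only other subgraph is a four-cycle through $u$, and there are $d\binom a2$ of these.

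For a disconnected graph, use induction on the order. The product of the counts of its components is a fixed positive multiple of its own count, plus a combination of counts of overlapping unions. These unions have fewer vertices. The claim follows.

The degree sequence of $G-X$ is also determined by $a$, and hence so is the contribution of the star forests. The number of copies of $P$ is the number $e_\Gamma(K,K')$ of edges between $K$ and $K'$. Thus (4) gives, for some function $\psi$,
$$p(G-X)=\psi(a)+\pi L^{g-r}e_\Gamma(K,K')+O^*(L^{g-r-1}).$$

*Step 6: the reduction.* Let $\Gamma_0$ be a regular bipartite graph with $n_0$ vertices on each side, and ask whether it contains $K_{s_0,s_0}$. Obtain $\Gamma_1$ by replacing each vertex with $N>4An_0$ twins, and put $n=n_0N$ and $s=s_0N$. Let $\Gamma$ be $\Gamma_1$ if $\pi<0$, and its bipartite complement if $\pi>0$.

Let $\nu(a)$ be the least number of nonadjacent pairs of $\Gamma_1$ between $a$ vertices on one side and $2s-a$ on the other. By Steps 4 and 5, the retained solution reveals $\nu(a)$ for some $a$ with $|a-s|\le A$.

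If $\Gamma_0$ contains $K_{s_0,s_0}$, then $\nu(s)=0$. Otherwise $\nu(s)\ge N^2$: the count is bilinear in the numbers of vertices chosen from the twin classes, so it is minimized by whole classes. Finally, $|\nu(a)-\nu(s)|\le2nA<N^2/2$. So $\nu(a)$ answers the question, and (7) completes the proof. □

## 3 Special Cases and Extensions

The polynomial cases below all rest on the theorem of Apollonio and Sebő [2, 3]: for convex functions $f_v$, a $k$-edge subgraph minimizing $\sum_vf_v(d_F(v))$ can be found in polynomial time.

### 3.1 Maxfix Covers of Other Subgraphs

Deleting a given number of edges so as to destroy the most copies of $H$ is the problem Min$(\mathrm{sub}(H,\cdot))$. The patterns of $\mathrm{sub}(H,\cdot)$ are exactly the simple graphs obtained from $H$ by identifying independent sets of vertices [7].

**Corollary 2.** *Let $H$ be a fixed graph without isolated vertices. Then Min$(\mathrm{sub}(H,\cdot))$ is polynomially solvable if $H$ is a star, and NP-hard otherwise.*

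*Proof.* For a star the objective is a sum of convex functions of the degrees. If $H$ is not a star forest, Theorem 1 applies. If $H$ is a disconnected star forest other than $2K_2$, identifying leaves of different components produces a path on four vertices, and Theorem 1 applies again. Finally, $\mathrm{sub}(2K_2,F)=\binom k2-\sum_v\binom{d_F(v)}2$, which gives the NP-hard maxsquare problem [2, 18]. □

For graphs that are not star forests, this also follows from [11, 12]. For disconnected star forests the two problems differ: destroying all copies is polynomial [12], but destroying as many as possible is NP-hard.

**Corollary 3.** *Let $p=\sum_ia_i\,\mathrm{sub}(H_i,\cdot)$ be a fixed finite sum, where the $H_i$ are connected and pairwise non-isomorphic and the $a_i$ are nonzero rationals. If some $H_i$ is not a star, then Min$(p)$ is NP-hard. If all $H_i$ are stars and all $a_i$ are positive, it is polynomially solvable.*

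*Proof.* Stars give only stars as patterns. So a non-star $H_i$ of the largest order is a pattern of $p$. The second statement follows from convexity. □

For example, minimizing the total number of triangles and copies of $K_{1,3}$ is NP-hard. Deciding whether this number can be zero is the maximum triangle-free 2-matching problem, which Hartvigsen solved in polynomial time [15, 16].

### 3.2 Homomorphisms and Walks

**Corollary 4.** *For a fixed graph $H$, Min$(\mathrm{hom}(H,\cdot))$ is polynomially solvable if $H$ is a star forest, and NP-hard otherwise.*

*Proof.* Hardness is Theorem 1. For a star forest, $\mathrm{hom}(H,F)=\prod_{j=1}^lM_j(F)$, where $M_j(F)=\sum_vd_F(v)^{s_j}$. We may assume $k\ge1$, so that all factors are positive.

For each of the polynomially many tuples of integers $1\le b_j\le|V|^{s_j+1}$, minimize $\sum_jM_j(F)/b_j$, which is a sum of convex functions of the degrees. Return the best subgraph found. One tuple has $b_j=M_j(F^*)$ for an optimal $F^*$. The subgraph $F$ found for it satisfies $\sum_jM_j(F)/b_j\le l$. By the inequality of arithmetic and geometric means, $\prod_jM_j(F)\le\prod_jb_j$. □

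The minsquare problem minimizes the number of walks of length two. For every fixed length at least three, both minimizing and maximizing the number of walks are NP-hard by Theorem 1. Length three gives the objective $\sum_{uv\in E(F)}d_F(u)d_F(v)$, up to a factor of two.

### 3.3 Induced Subgraphs

If $H$ has $\ell\ge3$ vertices, inclusion–exclusion shows that $K_\ell$ is a pattern of $\mathrm{ind}(H,\cdot)$. So both minimizing and maximizing the number of induced copies of $H$ are NP-hard. For minimization with at least two edges in $H$, this also follows from [4].

Sums of induced counts can nevertheless be easy. By Goodman's identity [13], a graph $F$ on $n$ vertices and its complement together contain
$$\binom n3-\frac12\sum_vd_F(v)\big(n-1-d_F(v)\big)$$
triangles. This number can therefore be minimized over the $k$-edge subgraphs of $G$ in polynomial time. For $K_\ell$ with $\ell\ge4$ in place of the triangle, the path on $\ell$ vertices is a pattern, and the problem is NP-hard. Theorem 1 shows that, unless P = NP, a reduction to the degrees such as Goodman's lies behind every tractable combination.

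### 3.4 The Limits of the Theorem

The prescribed size is essential. For any constant $c$, the function $c|E(F)|-\mathrm{sub}(K_3,F)$ is submodular in the edge set, so it can be minimized over all subgraphs in polynomial time [14]. With exactly $k$ edges, the problem is NP-hard by Theorem 1.

The converse of Theorem 1 fails unless P = NP, as the maxsquare problem shows. The theorem reduces the classification of motif objectives to the polynomials in the sums $\sum_vd_F(v)^s$, and we have not classified all of these.
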